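\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Adaptively Choosing the Number of Particles Has Unbounded Bias Exactly at Integer Variance Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of a hierarchical model can be estimated by a product of importance sampling averages, one for each subject. A natural implementation adds particles until the estimated variance of the log-likelihood falls to a threshold, for which the recommended value is one. Unbiasedness for a fixed number of particles does not carry over to this rule. We ask how much the rule can inflate the estimate, assuming only that the weights are positive and have finite means. We prove that the expected ratio of the estimate to the true likelihood is bounded over all models if and only if the threshold is not an integer. For a non-integer threshold, the bound does not depend on the number of subjects. For the threshold one, two subjects with bounded weights can make the ratio arbitrarily large. We also determine exactly which other moments are uniformly bounded; for example, the second moment is bounded if and only if the threshold is below one half. These results include a distribution-free bound on the probability of overestimation, with the optimal exponent. Implications for marginal likelihood estimation are discussed.
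\end{abstract}

\section{Introduction}

A Bayes factor obtained by simulation raises two questions. Which model do the data favor? And could the simulation itself have produced the difference? The second question matters for hierarchical models, where the likelihood is an integral over random effects and must be estimated at every parameter value.

Importance sampling squared (IS$^2$; Tran et al., 2013, 2019) places an unbiased likelihood estimator inside an importance sampler for the parameters. In an idealized lognormal model, the best number of particles makes the variance of the log-likelihood estimator about one; see Pitt et al.\ (2012) and Doucet et al.\ (2015) for the corresponding theory for Markov chains. This variance is unknown in practice. Tran et al.\ (2019, Section 4.2.2) therefore begin with 250 particles, estimate the variance from the weights, and use more particles if the estimate exceeds one. If the particles that pass this check also supply the likelihood estimate, the sample size is a stopping time and their unbiasedness theorem does not apply.

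This article determines what such a check guarantees. There are three findings: a) the expected inflation of the likelihood is bounded over all models exactly when the threshold is not an integer, so that one is the smallest threshold with no such bound; b) passing the check gives an explicit bound on the probability of overestimation, for any number of subjects and even for weights of infinite variance; and c) for every threshold, the uniformly bounded moments can be identified exactly.

Section~\ref{sec:model} defines the rule and discusses earlier work. Section~\ref{sec:results} states the results, Section~\ref{sec:apply} applies them to IS$^2$, and Section~\ref{sec:disc} concludes. The Appendix gives four lemmas followed by the proofs.

\section{Adaptive Likelihood Estimation for Hierarchical Models}\label{sec:model}

Fix the group-level parameter $\theta$. Subject $j=1,\dots,S$ has data $y_j$ and a random effect $\alpha_j$. Independent particles $\alpha_j^{(i)}$ from a proposal $m_j$ give the weights
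\[
w_{ji}=\frac{p(y_j|\alpha_j^{(i)},\theta)\,p(\alpha_j^{(i)}|\theta)}{m_j(\alpha_j^{(i)}|\theta,y_j)},\qquad \E w_{ji}=p_j:=p(y_j|\theta).
\]
We assume only that the $w_{ji}$ are independent, strictly positive, and identically distributed within each subject, with $p_j<\infty$. Every bounded weight distribution occurs in some model, up to scale: use the prior as the proposal, and take a binary observation whose success probability is proportional to the desired weight.

Let $\bar w_{jN}$ be the average of the first $N$ weights of subject $j$. The ratio of the estimated to the true likelihood is
\[
R_N=\prod_{j=1}^S\bar w_{jN}/p_j,\qquad \E R_N=1.
\]
For a sample $w_1,\dots,w_N$, call $q_i=w_i/\sum_l w_l$ the \emph{shares}, and put
\[
v=\sum_{i=1}^Nq_i^2-\frac1N=\sum_{i=1}^N\Big(q_i-\frac1N\Big)^2 .
\]
Write $v_{jN}$ for this quantity for subject $j$. The estimate of the log-likelihood variance in Tran et al.\ (2019) is $V_N=\sum_jv_{jN}$.

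Fix a threshold $s>0$ and a schedule of integers $\mathcal N=\{N_0<N_1<\cdots\}$, where $N_0\ge2$ and $N_{i+1}\le GN_i$ for some constant $G$. Fixed increments and doubling are both allowed. The adaptive rule reports the estimate at
\[
\tau=\min\{N\in\mathcal N:V_N\le s\}.
\]
Finite means imply that the largest share tends to zero, so $\tau<\infty$ almost surely. Tran et al.\ (2019) do not specify their increments or whether particles are retained. We study the version that retains them. Our object of study is
\[
B_r(s)=\sup\E R_\tau^r,\qquad r>0,
\]
where the supremum is over all $S$ and all weight distributions.

Bias from optional stopping is classical. For unrestricted stopping times, the stopped average of integrable variables can have infinite mean (McCabe and Shepp, 1970). Shin et al.\ (2021) bound the bias of adaptively sampled means under stronger moment conditions. When sampling stops at a target count or cumulative cost, omitting the last draw restores unbiasedness (Haldane, 1945; Pathak, 1976), and Sherlock et al.\ (2026) develop this idea for particle filters. That argument uses a criterion that stays satisfied once it is met. Here, one new weight can return $V_N$ above $s$.

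Chatterjee and Diaconis (2018) show that a small empirical variance cannot certify the accuracy of importance sampling. Our results show that the self-normalized statistic $V_N$ does give a one-sided certificate. A closely related threshold is used at a fixed sample size in gravitational-wave astronomy (Talbot and Golomb, 2023), where Heinzel and Vitale (2025) justify it by a variance analysis. The closest tail bound is that of Ming et al.\ (2026), who use elementary symmetric polynomials to test a nonnegative mean at a fixed sample size. We use the same polynomials for a product of arbitrarily many means, uniformly in the sample size. We know of no earlier bound on $B_1(s)$.

\section{The Bias and Moments of the Adaptive Estimator}\label{sec:results}

Our main result concerns the mean. All proofs are in Section~\ref{app:proofs} of the Appendix.

\begin{theorem}\label{thm:mean}
$B_1(s)$ is finite if and only if $s$ is not an integer. More precisely:
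\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that, if $d>0$ is the distance from $s$ to the nearest integer, then
\[
B_1(s)\le C(1+s)^2/d .
\]
This part needs no restriction on the growth of the schedule.
\item[(ii)] If $s$ is a positive integer, then $B_1(s)=\infty$, and $B_1(s')\to\infty$ as $s'\to s$. Bounded weights suffice, and $S=s+1$ subjects suffice when $N_0>s+3$.
\end{itemize}
\end{theorem}

The next result applies to every sample size that passes the check, however it was selected. Define
\[
R^*=\sup\{R_N:N\ge N_0,\ V_N\le s\},\qquad \kappa=s+1/N_0,\qquad k=\lceil1/\kappa\rceil .
\]

\begin{theorem}\label{thm:tail}
For $x>1$ and $r=1,\dots,k$,
\begin{equation}\label{eq:tail}
\P(R^*\ge x)\le K_rx^{-r},\qquad K_r=\prod_{i=1}^{r-1}\frac{1-i/N_0}{1-i\kappa}.
\end{equation}
Consequently,
\begin{equation}\label{eq:chernoff}
\P(R^*\ge x)\le\exp\{-(\log x-1+1/x)/\kappa\}.
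\end{equation}
The exponent $k$ in \eqref{eq:tail} cannot be increased, even for $R_\tau$ with $S=1$. If $\kappa=1/k$, the constant $K_k$ cannot be decreased either.
\end{theorem}

Near $x=1$, the exponent in \eqref{eq:chernoff} is approximately $-(\log x)^2/(2\kappa)$, as it would be for lognormal noise of variance $\kappa$. For large $x$, the worst-case tail is polynomial. The last theorem completes the classification of moments.

\begin{theorem}\label{thm:moments}
$B_r(s)$ is finite for $r<k$ and infinite for $r>k$. If $k\ge2$, then $B_k(s)$ is finite if and only if $s<1/k$. In particular, $B_2(s)$ is finite if and only if $s<1/2$.
\end{theorem}

Extrapolating this pattern to $k=1$ would suggest that the mean is unbounded for every $s\ge1$. Theorem~\ref{thm:mean} shows that this is true only at the integers.

\section{Applying the Results to IS$^2$}\label{sec:apply}

Let $g_{\rm IS}$ be a proposal for $\theta$ whose support contains that of the posterior, and let $\omega(\theta)=p(\theta|y)/g_{\rm IS}(\theta)$. With the adaptive rule, IS$^2$ averages $M$ independent copies of $p(y)\omega(\theta)R_\tau$. As $M\to\infty$, it converges almost surely to
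\begin{equation}\label{eq:limit}
\beta\,p(y),\qquad\text{where}\quad\beta=\int\E(R_\tau|\theta)\,p(\theta|y)\,d\theta\le B_1(s).
\end{equation}
Neither a larger $M$ nor a better proposal $g_{\rm IS}$ changes $\beta$.

\subsection{The threshold one}

For $s=1$ and $N_0=250$, Theorem~\ref{thm:mean} shows that $\beta$ can be arbitrarily large with two subjects. One subject is not enough, because then $V_N<1$ and $\tau=N_0$.

The following informal account explains the role of the integers. A large bias requires a rare large weight to trigger stopping on many different scales of $N$. A subject whose sample is dominated by one weight has $v_{jN}\approx1$, and a well-sampled subject has $v_{jN}\approx0$. On the samples that carry the expectation, intermediate values occupy few scales. Thus $V_N$ can remain close to a threshold over many scales only if that threshold is an integer. In the two-subject example, $v_{1N}$ is just below one and $v_{2N}$ is just large enough to prevent stopping. A very large new weight can lower $v_{1N}$ slightly and end the run.

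\subsection{Thresholds below one half}

Suppose that $s<1/2$ and $\E_{g_{\rm IS}}\omega^2<\infty$. By Theorem~\ref{thm:moments}, each IS$^2$ weight has second moment at most $B_2(s)p(y)^2\E_{g_{\rm IS}}\omega^2$. The estimator is therefore asymptotically normal about the limit \eqref{eq:limit}, and its usual standard error is consistent. No variance condition on the subject-level weights is required.

The constants are moderate. Integrating the smallest bound in \eqref{eq:tail} gives $B_1(s)<2$ and $B_2(s)<5$ when $\kappa\le1/4$. Integrating \eqref{eq:chernoff} gives $B_1(s)\le1+O(\sqrt\kappa)$ as $\kappa\to0$.

There is no matching protection against underestimation. Take one subject whose weight is $1$ with probability $\eps$ and $\eps^2$ otherwise. Then $R_\tau\to0$ in probability as $\eps\to0$. For $\kappa<1$, Theorem~\ref{thm:tail} gives uniform integrability, so $\E R_\tau\to0$.

\section{General Discussion and Future Work}\label{sec:disc}

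Reusing the particles that passed the variance check gives up unbiasedness, but with a small threshold it controls the upper tail in every model. Drawing a fresh sample of size $\tau$, and using it without a further check, restores unbiasedness at twice the cost. The last example shows that no estimator that is always unbiased can also have a uniformly bounded relative moment of order above one.

The divergence at integer thresholds is slow. Applying Lemma~\ref{lem:local} at the last passing sample size in each dyadic block gives
\[
\E(R_\tau;\tau\le N_{\max})\le(2+2s)\{2+\log_2(N_{\max}/N_0)\},
\]
and our examples use extremely large samples. We do not claim that the model comparisons in Tran et al.\ (2019) are affected.

The exact growth rate of $B_1(s)$ near an integer remains open, and we do not expect the factor $1/d$ to be optimal. It would also be useful to treat rules that choose a separate sample size for each subject, and rules for particle filters.

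\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}
\section*{Appendix}

\section{Some Technical Results}

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. Put
\[
a_{jn}=\frac{n\,v_{jn}}{n-1}\in[0,1],\qquad A_n=\sum_ja_{jn}\le2V_n,\qquad H_n=\sum_j\phi(a_{jn}),\quad\phi(a)=a(1-a).
\]
Let $\G_n$ be generated by the unordered first $n$ weights of each subject, together with all later weights. Then $R_n=\E(R_1|\G_n)$ is a reverse martingale. Define $d\Q=R_1\,d\P$, so that $\Q$ has density $R_n$ on $\G_n$. This size-biasing is the extended target construction of particle methods (Andrieu et al., 2010). Under both measures the subjects are independent, and remain so given $\G_n$.

For one sample of size $n$, let $\xi_i=q_i-1/n$, and let $u_i$ be the value of $v$ after deleting weight $i$. Since $\sum_lq_l^2=q_i^2+(1-q_i)^2\{u_i+1/(n-1)\}$,
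\begin{equation}\label{eq:delete}
v=(1-q_i)^2u_i+\frac n{n-1}\xi_i^2 .
\end{equation}
We also use the elementary bound
\begin{equation}\label{eq:laplace}
\E e^{-\lambda X}\le e^{-\lambda\E X/2}\qquad(0\le X\le1,\ 0<\lambda\le1).
\end{equation}

\begin{lemma}\label{lem:local}
If $n\ge2$ and $n/2\le m\le n$, then $\E(\max_{m\le N\le n}R_N\,|\,\G_n)\le(2+A_n)R_n$.
\end{lemma}

\begin{proof}
The variance formula for sampling without replacement gives
\[
\E(R_m^2|\G_n)=R_n^2\prod_j\{1+a_{jn}(n-m)/m\}\le R_n^2e^{A_n}.
\]
By Doob's inequality, the conditional probability that the maximum exceeds $xR_n$ is at most $\min(1,x^{-1},e^{A_n}x^{-2})$. Integrate over $x>0$.
\end{proof}

\begin{lemma}\label{lem:drift}
For $n\ge4$, write $a=a_{jn}$ and $a'=a_{j,n-1}$. Then
\[
\frac{\phi(a)}{11n}\le\E_\Q(a'|\G_n)-a\le\frac{12a}n,\qquad
\E_\Q\{\phi(a')|\G_n\}\ge\Big(1-\frac3{n-1}\Big)\phi(a).
\]
\end{lemma}

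\begin{proof}
We may assume $v>0$. Under $\Q$, the step from $n$ to $n-1$ deletes weight $i$ with conditional probability $(1-q_i)/(n-1)$. Summing \eqref{eq:delete} gives $\sum_i(1-q_i)^2u_i=(n-2)a$. Hence
\[
\E_\Q(a'|\G_n)-a=\frac1{n-2}\sum_iq_i(1-q_i)u_i .
\]
By \eqref{eq:delete}, the terms with $q_i\le1/2$ sum to at most $2v$. There is at most one other term. It is at most $1/4$, and its presence forces $v\ge1/16$. The whole sum is thus at most $6v$, which proves the upper bound.

Put $g=1-\sum_iq_i^2$, so that $vg=(1-1/n)^2\phi(a)$. Let $i_0$ maximize $\xi_i^2$. For $i\ne i_0$ we have $\xi_i^2\le v/2$, so $(1-q_i)^2u_i\ge v/3$. The sum is therefore at least $(1-q_{i_0})v/3\ge gv/6\ge3\phi(a)/32$. This proves the lower bound.

Finally, let $g_i$ and $a_i'$ be the values of $g$ and $a$ after deleting $i$. Then $(1-q_i)^2u_i=v(1-f_i)$ and $(1-q_i)^2g_i=g(1-f_i')$, where
\[
f_i=\frac{n\xi_i^2}{(n-1)v},\qquad f_i'=\frac{2q_i(1-q_i)}g .
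\]
These numbers lie in $[0,1]$, and $\sum_i(f_i+f_i')\le4$. Since $\phi(a_i')=\{(n-1)/(n-2)\}^2u_ig_i$,
\[
(1-q_i)\phi(a_i')\ge(1-q_i)^4\phi(a_i')\ge\phi(a)(1-f_i-f_i').
\]
Sum over $i$ and divide by $n-1$.
\end{proof}

The next lemma shows that a sample which passes the check is rarely sensitive to a typical new particle.

\begin{lemma}\label{lem:next}
For $n\ge4$, let $\zeta_j=w_{jn}/\sum_{i\le n}w_{ji}-1/n$ and $\Xi_n=\sum_j\zeta_j^2$. Let $\Psi_n$ be the conditional expectation of $\Xi_n$ given the first $n-1$ weights of all subjects. Then, for $\eps>0$,
\[
\P(V_{n-1}\le s,\ \Psi_n>\eps)\le C(1+s)^2/(\eps n)^2 .
\]
\end{lemma}

\begin{proof}
Write $\Psi_n=\sum_j\psi_j$ and first consider one subject, omitting $j$. Exchangeability gives $\E\psi=\E v_n/n$. By \eqref{eq:delete}, $\E v_n\le\E v_{n-1}+\E v_n/(n-1)$, so $\E v_n\le\frac32\E v_{n-1}$.

Now let $q_i,\xi_i,u_i$ refer to the first $n+1$ weights. For $i\ne l$, set
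\[
\zeta_{il}=\frac{q_i}{1-q_l}-\frac1n=\frac{\xi_i+\xi_l/n}{1-q_l}.
\]
Conditional independence of the last two weights gives $\E\psi^2=\E(\zeta_{n,n+1}^2\zeta_{n+1,n}^2)$. In $\sum_{i\ne l}\zeta_{il}^2\zeta_{li}^2$, the pairs with both shares at most $1/2$ contribute at most
\[
64\sum_{i\ne l}(\xi_i^2+\xi_l^2/n^2)(\xi_l^2+\xi_i^2/n^2)\le128v_{n+1}^2 .
\]
If some $q_l>1/2$, the pairs containing $l$ contribute at most $2\sum_{i\ne l}\zeta_{il}^2=2u_l\le2\le32v_{n+1}$. By exchangeability, $\E\psi^2\le160\,\E v_{n+1}/n^2\le C\,\E v_{n-1}/n^2$.

Put $\lambda=1/(1+s)$ and $\mu=\E V_{n-1}$. Expand $\Psi_n^2$, and in each term apply \eqref{eq:laplace} to the subjects that do not appear in it. This gives
\[
\E(\Psi_n^2e^{-\lambda V_{n-1}})\le Cn^{-2}(\mu+\mu^2)e^{-\lambda\mu/2}\le C(\lambda n)^{-2}.
\]
Markov's inequality completes the proof.
\end{proof}

The last lemma is the complete multipartite case of the clique inequality of Moon and Moser (1962). We include a proof. Write $e_r$ for the elementary symmetric polynomial of degree $r$.

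\begin{lemma}\label{lem:mm}
For a probability vector $q$ and $r\ge1$, $(r+1)e_{r+1}(q)\ge(1-r\sum_iq_i^2)e_r(q)$.
\end{lemma}

\begin{proof}
Let $t_i$ be $e_{r-1}$ evaluated with coordinate $i$ omitted. Then $\sum_iq_it_i=re_r$ and $(r+1)e_{r+1}=e_r-\sum_iq_i^2t_i$. The sequences $q_i$ and $t_i$ are oppositely ordered. Chebyshev's sum inequality with weights $q_i$ gives $\sum_iq_i^2t_i\le(\sum_iq_i^2)\,re_r$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:mean}(i)]
Put $\eta=d/16$, $\lambda=1/(1+s)$ and $n_1=\lceil5(1+s)/d\rceil\ge10$. Since $\E R_n=1$, we have $\E(R_\tau;\tau<n_1)\le n_1$. We split the remaining stops according to $H_\tau$.

\medskip\noindent\emph{Step 1: stops with $H_\tau>\eta$.}
Let $I_\ell=\{2^\ell+1,\dots,2^{\ell+1}\}$. For $\ell\ge3$, let $F_\ell$ be the event that some $n\in I_\ell$ has $V_n\le s$ and $H_n>\eta$. On this event, let $\nu_\ell$ be the largest such $n$. Then $\{\nu_\ell=n\}\in\G_n$. If $\tau\in I_\ell$ and $H_\tau>\eta$, then $2^\ell<\tau\le\nu_\ell$. Conditioning at $\nu_\ell$ and using Lemma~\ref{lem:local},
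\begin{equation}\label{eq:block}
\E(R_\tau;\tau\in I_\ell,H_\tau>\eta)\le(2+2s)\,\E(R_{\nu_\ell};F_\ell)=(2+2s)\,\Q(F_\ell).
\end{equation}

Define $\Phi_m=H_me^{-\lambda A_m}$. Take $n\in I_\ell$ and $m\in I_{\ell-1}$, so that $m\ge5$ and $n/4<m<n$. Iterating Lemma~\ref{lem:drift} gives
\[
\E_\Q(a_{jm}|\G_n)\le Ca_{jn},\qquad\E_\Q\{\phi(a_{jm})|\G_n\}\ge c\,\phi(a_{jn}).
\]
Conditional independence and Jensen's inequality now give
\[
\E_\Q(\Phi_m|\G_n)\ge e^{-1}\sum_j\E_\Q\{\phi(a_{jm})|\G_n\}\,e^{-\lambda\E_\Q(A_m|\G_n)}\ge cH_ne^{-C\lambda A_n}.
\]
On $\{\nu_\ell=n\}$ we have $\lambda A_n\le2$, so the right side is at least $c\eta$. Thus $\Q(F_\ell)\le C\eta^{-1}\E_\Q\Phi_m$ for every $m\in I_{\ell-1}$. Averaging over $m$ and summing over $\ell$,
\[
\sum_{\ell\ge3}\Q(F_\ell)\le C\eta^{-1}\sum_{m\ge5}m^{-1}\E_\Q\Phi_m .
\]

Let $\mu_m=\E_\Q A_m$. Independence and \eqref{eq:laplace} give $\E_\Q\Phi_m\le Ce^{-\lambda\mu_m/2}\E_\Q H_m$. Lemma~\ref{lem:drift} gives $m^{-1}\E_\Q H_m\le11(\mu_{m-1}-\mu_m)$ and $\mu_m\le\mu_{m-1}\le4\mu_m$. Therefore
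\[
\sum_{m\ge5}\frac{\E_\Q\Phi_m}m\le C\sum_{m\ge5}(\mu_{m-1}-\mu_m)e^{-\lambda\mu_{m-1}/8}\le C\int_0^\infty e^{-\lambda t/8}dt\le\frac C\lambda .
\]
With \eqref{eq:block}, this yields $\E(R_\tau;\tau\ge n_1,H_\tau>\eta)\le C(1+s)^2/d$.

\medskip\noindent\emph{Step 2: stops with $H_\tau\le\eta$.}
We realize the size-biased samples of all sizes on one probability space. Independently of the $w_{ji}$ and of each other, draw $w_j^*$ from the distribution $x\,\P(w_{j1}\in dx)/p_j$. For each $n$, form an array $W^{(n)}$ whose $j$th row is $(w_{j1},\dots,w_{j,n-1})$ with $w_j^*$ inserted at an independent uniform position. The law of $W^{(n)}$ has density $R_n$ with respect to that of the first $n$ weights.

For $n\in\mathcal N$ with $n\ge n_1$, let $D_n$ be the event that the rule, applied to $W^{(n)}$, stops exactly at $n$ with $H_n\le\eta$. Then
\[
\E(R_\tau;\tau\ge n_1,H_\tau\le\eta)=\sum_n\P(D_n).
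\]

Suppose that $D_n$ occurs. Let $v_j^*$ and $a_j^*$ be computed from row $j$ of $W^{(n)}$, and let $\mathcal J=\{j:a_j^*>1/2\}$. Since $\min(a,1-a)\le2\phi(a)$,
\[
\sum_{j\notin\mathcal J}v_j^*\le2\eta\le\frac1{16},\qquad|\mathcal J|\le\frac{ns}{n-1}+2\eta<s+d .
\]
As $|\mathcal J|$ is an integer, it follows that $|\mathcal J|\le s-d$. This is where we use that $s$ is not an integer.

For $j\notin\mathcal J$, the share of $w_j^*$ is at most $1/n+1/4\le1/2$. Using unstarred symbols for the original weights, \eqref{eq:delete} gives $v_{j,n-1}\le4v_j^*$ and $v_{jn}\le4v_j^*+2\zeta_j^2$. Each subject in $\mathcal J$ contributes at most one to any such sum. Hence, on $D_n$,
\begin{equation}\label{eq:robust}
V_{n-1}\le s,\qquad\sum_j\max(v_j^*,v_{jn})\le s-d/2+2\,\Xi_n .
\end{equation}

For $n'>n$, the first $n$ entries in row $j$ of $W^{(n')}$ consist of $w_{j1},\dots,w_{j,n-1}$ and either $w_j^*$ or $w_{jn}$. On $D_n\cap\{\Xi_n\le d/4\}$, inequality \eqref{eq:robust} therefore shows that the rule applied to $W^{(n')}$ stops by time $n$, so $D_{n'}$ fails. The events $D_n\cap\{\Xi_n\le d/4\}$ are thus disjoint.

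The event $D_n$ depends only on the first $n-1$ original weights of each subject, the $w_j^*$, and the insertion positions. Given these variables, Markov's inequality shows that $\Xi_n\le d/4$ has probability at least $1/2$ whenever $\Psi_n\le d/8$. Hence $\sum_n\P(D_n,\Psi_n\le d/8)\le2$. By \eqref{eq:robust} and Lemma~\ref{lem:next},
\[
\sum_n\P(D_n,\Psi_n>d/8)\le\frac{C(1+s)^2}{d^2}\sum_{n\ge n_1}n^{-2}\le\frac{C(1+s)}d .
\]
Adding the contributions proves (i).
\end{proof}

Two of the lower bounds use the following device. For an integer $m$ and $0<\rho<1/2$, call the uniform distribution on $\{\rho,\rho^2,\dots,\rho^{m^2}\}$ \emph{$(m,\rho)$-lacunary}. Its first $m$ draws are distinct with probability at least $1/2$. On that event, for every $N\le m$, the first $N$ draws sum to at most $2\rho$ and have $\sum_iq_i^2\ge(1-\rho)^2\ge1-2\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:mean}(ii)]
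Here $c$ and $C$ may depend on $s$, $N_0$ and $G$, and $c_\delta>0$ may also depend on $\delta$.

\medskip\noindent\emph{Step 1: the weights.}
Choose $J$ with $J(N_0-1)>s+2$; we can take $J=1$ if $N_0>s+3$. Choose an integer $b\ge2N_0$ such that $J\{(1/N_0+4/b)^{-1}-1\}\ge s+2$. Give each of $J$ \emph{base} subjects the weight $b$ with probability $1/b$, and $1$ otherwise. If a fraction $f\in[1/(2b),1/N_0]$ of its first $N$ weights equal $b$, then
\[
N\sum_iq_i^2\ge\frac{fb^2}{(1+fb)^2}\ge\Big(\frac1{N_0}+\frac4b\Big)^{-1}.
\]
With positive probability, $f$ stays in this interval for all $N\ge N_0$. To see this, prescribe a long initial segment containing $\lceil N/b\rceil$ large weights up to each $N$, and apply the strong law to the remainder. So there is an event $E_0$ of probability at least $c$ on which the base subjects have $\sum_jv_{jN}\ge(s+2)/N$ for all $N\ge N_0$.

Fix a small $\delta>0$ and put $L=\lceil\delta^{-5/4}\rceil$. Let $n\in\mathcal N$ be large, depending on $\delta$. Set $m_0=n$, and let $m_l$ be the first element of $\mathcal N$ that is at least $2m_{l-1}$. Then $2m_{l-1}\le m_l\le2Gm_{l-1}$. Let $x_i,z_i$ be independent and uniform on $(0,n)$. The model has $s+J$ subjects:
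\begin{itemize}
\item subject 1, with weights $w_{1i}=n^{-x_i^2}$;
\item the $J$ base subjects, with $h_i=n^{1-\delta^2z_i^2/2}$ added to the $i$th weight of the first of them;
\item $s-1$ subjects with $(m_L,1/(4sm_L))$-lacunary weights.
\end{itemize}
We add to $E_0$ the requirement that each lacunary subject has distinct first $m_L$ draws. This event is independent of the $x_i$ and $z_i$.

Let $Z_N=\min_{i\le N}z_i$ and $\gamma=\min\{1/(2b),(2G)^{-L}\}$. Let $E_1$ be the event that
\begin{itemize}
\item[(a)] $\sum_{i\le N}h_i\le\gamma N$ for all $N$;
\item[(b)] $Z_{m_L}^2\ge(\log n)^{-1/2}$;
\item[(c)] at most $\log n$ indices $i\le m_L$ satisfy $x_i^2\le3+\min_{i'\le\delta n}x_{i'}^2$.
\end{itemize}
Then $\P(E_1)\to1$ as $n\to\infty$. For (a), use $\E h_i\le C/(\delta\sqrt{\log n})$ and the maximal inequality for reverse martingales. For (b), use $\P(Z_{m_L}\le t)\le(2G)^Lt$. For (c), the minimum is bounded in probability, and the expected number of the $x_i$, $i\le m_L$, in any fixed bounded interval is bounded.

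\medskip\noindent\emph{Step 2: an event on which the rule does not stop.}
Let $\Delta_N$ be the gap between the two smallest of $x_1^2,\dots,x_N^2$. For an integer $t\ge2$, a union bound over their indices gives
\[
\P\Big(\min_{t\le N\le2t}\Delta_N<u\Big)\le\frac{4t^2}{n^2}\int_0^n\big(\sqrt{x^2+u}-x\big)\Big(1-\frac xn\Big)^{t-2}dx\le C\Big(\frac tn\Big)^{3/2}u^{3/4},
\]
where we used $\sqrt{x^2+u}-x\le\min(\sqrt u,u/x)\le u^{3/4}x^{-1/2}$.

Let $E_2$ be the event that $\Delta_N\ge3$ for $2\le N\le\delta n$, and $\Delta_N\ge2\delta^2Z_N^2$ for $\delta n<N\le m_L$. Apply the last bound with $t$ running over powers of two. With $u=3$, the first range contributes at most $C\delta^{3/2}$. In the second range, condition on the $z_i$ and take $u=2\delta^2Z_t^2$. Since $\E Z_t^{3/2}\le C(n/t)^{3/2}$, each of its at most $CL$ blocks contributes at most $C\delta^{3/2}$. Hence $\P(E_2^c)\le C\delta^{1/4}$.

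Work on $E_0\cap E_1\cap E_2$, and let $N_0\le N\le m_L$. Before the $h_i$ are added, the first base subject has $\sum_iq_i^2\le b/N$. By (a), adding them multiplies its total weight by at most $1+\gamma$. It also increases its sum of squared weights by at least $\max_{i\le N}h_i^2$. Its $v$ therefore changes by at least $-1/N+c_\delta n^{-\delta^2Z_N^2}$. The lacunary subjects contribute at least $(s-1)(1-1/N)-1/(2N)$. Writing $v_{1N}=1-1/N-g_N$, we obtain
\[
V_N\ge s+\frac1{2N}+c_\delta n^{-\delta^2Z_N^2}-g_N .
\]
For subject 1, $g_N\le2(1-\max_iq_i)$. This is at most $2Nn^{-3}$ if $N\le\delta n$. Otherwise, by (c), it is at most
\[
2Nn^{-3}+2(\log n)\,n^{-2\delta^2Z_N^2}.
\]
For large $n$, we have $2Nn^{-3}\le1/(4N)$, and (b) gives $2(\log n)n^{-\delta^2Z_N^2}\le c_\delta$. Thus
\begin{equation}\label{eq:nostop}
V_N\ge s+1/(4m_L)\qquad(N_0\le N\le m_L).
\end{equation}

\medskip\noindent\emph{Step 3: one large weight causes a stop.}
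For $l=2,\dots,L$, put $t_l=n/m_l\in[(2G)^{-L},1]$ and define
\[
F_l=\Big\{\min_{m_{l-2}<i\le m_{l-1}}x_i\le\delta t_l/2\Big\},\qquad F_l'=\{Z_{m_l}\ge t_l\},\qquad Y=\sum_{l=2}^L\1(F_l\cap F_l').
\]
The $F_l$ are independent of each other and of the $F_l'$. Also $c\delta\le\P(F_l)\le\delta$ and $\P(F_l')\ge1/4$. Hence $\E Y\ge cL\delta$ and $\E Y^2\le2(L\delta)^2$. For small $\delta$ and large $n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:count}
\E(Y;E_1\cap E_2)\ge cL\delta .
\end{equation}

On $E_0\cap E_1\cap E_2\cap F_l\cap F_l'$, replace one $x_i$, with $m_{l-1}<i\le m_l$, by any value in $(0,\delta t_l/2]$. At $N=m_l$, subject 1 now has two weights in $[n^{-\delta^2t_l^2/4},1]$, so $g_N\ge\frac12n^{-\delta^2t_l^2/4}$. By (a), $\sum_{i'\le N}h_{i'}\le n$. Since each base subject has total weight at least $N$, together they contribute at most
\[
2Jb^2/N+2N^{-2}\sum_{i'\le N}h_{i'}^2\le2Jb^2/n+2n^{-\delta^2t_l^2/2}.
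\]
For large $n$, the modified weights therefore satisfy
\begin{equation}\label{eq:stop}
V_{m_l}\le s-1/n .
\end{equation}
Nothing before index $i$ has changed. By \eqref{eq:nostop} and \eqref{eq:stop}, the modified stopping time lies in $[i,m_l]$.

\medskip\noindent\emph{Step 4: the expectation.}
Expanding the average for subject 1,
\[
\E R_\tau=\sum_{i\ge1}\E\bigg[\frac{w_{1i}}{p_1}\,\frac{\1(\tau\ge i)}\tau\prod_{j\ge2}\frac{\bar w_{j\tau}}{p_j}\bigg].
\]
The factor $w_{1i}/p_1$ amounts to replacing $x_i$ by an independent variable with density proportional to $n^{-x^2}$ on $(0,n)$. This variable is at most $\delta t_L/2$ with probability tending to one.

In the situation of Step 3, $1/\tau\ge1/m_l$. Each base subject has $\bar w_{j\tau}/p_j\ge1/3$ for large $n$. Each lacunary subject has $\bar w_{j\tau}\ge\bar w_{j,m_{l-1}}/(2G)$. Its distinctness event is independent of each single draw, by symmetry, so $\E(\bar w_{j,m_{l-1}};\text{distinct})\ge p_j/2$. The $i$th term is therefore at least
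\[
c\,m_l^{-1}\,\P(E_1\cap E_2\cap F_l\cap F_l').
\]
There are at least $m_l/2$ indices $i$ for each $l$. By \eqref{eq:count}, $\E R_\tau\ge cL\delta\ge c\delta^{-1/4}$.

The margins in \eqref{eq:nostop} and \eqref{eq:stop} give the same bound for every threshold $s'$ with $|s'-s|<1/(4m_L)$. Since $\delta$ is arbitrarily small, both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Note that $k\le N_0$. For $r\le k$ and $N\ge N_0$, put
\[
U_N=\prod_{j=1}^S\binom Nr^{-1}\frac{e_r(w_{j1},\dots,w_{jN})}{p_j^r}
=\E\bigg(\prod_{j=1}^S\frac{w_{j1}\cdots w_{jr}}{p_j^r}\,\bigg|\,\G_N\bigg).
\]
This is a nonnegative reverse martingale with mean one. Suppose that $V_N\le s$. Then $i(v_{jN}+1/N)\le i\kappa<1$ for $i<r$. Iterating Lemma~\ref{lem:mm}, and using $\prod_j(1-t_j)\ge1-\sum_jt_j$ for $t_j\in[0,1]$, gives
\begin{equation}\label{eq:U}
\frac{U_N}{R_N^r}\ge\prod_{i=1}^{r-1}\prod_{j=1}^S\Big(1-\frac{iNv_{jN}}{N-i}\Big)\ge\prod_{i=1}^{r-1}\Big(1-\frac{iN_0s}{N_0-i}\Big)=\frac1{K_r}.
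\end{equation}
Thus $(R^*)^r\le K_r\sup_NU_N$, and Doob's inequality proves \eqref{eq:tail}.

For \eqref{eq:chernoff}, let $t^*=(1-1/x)/\kappa$ and $r=\lceil t^*\rceil\le k$. The function $f(t)=\log\{x(1-t\kappa)\}$ is decreasing and nonnegative on $[0,t^*]$. Hence
\[
\log(x^r/K_r)\ge\sum_{i=0}^{r-1}f(i)\ge\int_0^{t^*}f(t)\,dt=(\log x-1+1/x)/\kappa .
\]

For sharpness, take one subject with weight $1$ with probability $\eps$, and $\eps^2$ otherwise. If exactly $k$ of the first $N_0$ weights equal one, then $V_{N_0}\le1/k-1/N_0\le s$. In that case $R_\tau\ge x_\eps:=k/(N_0p_1)$. As $\eps\to0$, we have $x_\eps\to\infty$, and this event has probability
\[
(1+o(1))\binom{N_0}k\Big(\frac k{N_0}\Big)^kx_\eps^{-k}.
\]
The constant equals $K_k$ when $\kappa=1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
The bound \eqref{eq:tail} gives finiteness for $r<k$, and the preceding example gives $B_r(s)=\infty$ for $r>k$.

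Suppose that $s<1/k$. Choose $N'\ge N_0$ with $s+1/N'<1/k$. Theorem~\ref{thm:tail}, with $N'$ in place of $N_0$, allows the exponent $k+1$ and so bounds $\E(R_\tau^k;\tau\ge N')$. By \eqref{eq:U}, $\E(R_\tau^k;\tau<N')\le N'K_k$. Hence $B_k(s)<\infty$.

Now suppose that $k\ge2$ and $s\ge1/k$. The definition of $k$ gives $s<1/(k-1)-1/N_0$. Take one subject. Generate a $(\lceil G/\eps\rceil,\eps)$-lacunary sequence, and independently replace each entry by $1$ with probability $\eps$. Then $p_1\le2\eps$. Let $T$ be the index of the $k$th replacement.

On the distinctness event, for $N_0\le N\le G/\eps$, fewer than $k$ replacements give $\sum_iq_i^2\ge(1-4\eps)/(k-1)$, and so $V_N>s$ when $\eps$ is small. At least $k$ replacements give $V_N\le1/k\le s$. Thus $T\le\tau\le GT$ on this event if $N_0\le T\le1/\eps$. In this range, $\P(T=t)\ge c_kt^{k-1}\eps^k$ for a constant $c_k>0$. Therefore
\[
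\E R_\tau^k\ge\frac12\sum_{N_0\le t\le1/\eps}c_kt^{k-1}\eps^k\Big(\frac k{2\eps Gt}\Big)^k\longrightarrow\infty\qquad(\eps\to0).
\]
Finally, $s<1/2$ implies $k\ge2$, and $s\ge1/2$ implies $k\le2$. The statement about $B_2$ follows.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Andrieu, C., Doucet, A., and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{Journal of the Royal Statistical Society B}, 72:269--342.
\item Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28:1099--1135.
\item Doucet, A., Pitt, M. K., Deligiannidis, G., and Kohn, R. (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. \emph{Biometrika}, 102:295--313.
\item Haldane, J. B. S. (1945). On a method of estimating frequencies. \emph{Biometrika}, 33:222--225.
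\item Heinzel, J. and Vitale, S. (2025). When (not) to trust Monte Carlo approximations for hierarchical Bayesian inference. arXiv:2509.07221.
\item McCabe, B. J. and Shepp, L. A. (1970). On the supremum of $S_n/n$. \emph{Annals of Mathematical Statistics}, 41:2166--2168.
\item Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.
\item Moon, J. W. and Moser, L. (1962). On a problem of Tur\'an. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 7:283--286.
\item Pathak, P. K. (1976). Unbiased estimation in fixed cost sequential sampling schemes. \emph{Annals of Statistics}, 4:1012--1017.
\item Pitt, M. K., Silva, R. S., Giordani, P., and Kohn, R. (2012). On some properties of Markov chain Monte Carlo simulation methods based on the particle filter. \emph{Journal of Econometrics}, 171:134--151.
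\item Sherlock, C., Golightly, A., and Lee, A. (2026). Robust, partially alive particle Metropolis--Hastings via the Frankenfilter. arXiv:2601.23173.
\item Shin, J., Ramdas, A., and Rinaldo, A. (2021). On the bias, risk, and consistency of sample means in multi-armed bandits. \emph{SIAM Journal on Mathematics of Data Science}, 3:1278--1300.
\item Talbot, C. and Golomb, J. (2023). Growing pains: understanding the impact of likelihood uncertainty on hierarchical Bayesian inference for gravitational-wave astronomy. arXiv:2304.06138.
\item Tran, M.-N., Scharth, M., Gunawan, D., Kohn, R., Brown, S. D., and Hawkins, G. E. (2019). Robustly estimating the marginal likelihood for cognitive models via importance sampling. arXiv:1906.06020.
\item Tran, M.-N., Scharth, M., Pitt, M. K., and Kohn, R. (2013). Importance sampling squared for Bayesian inference in latent variable models. arXiv:1309.3339.
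\end{list}

\end{document}
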